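# Only Erasure Channels Polarize Strongly over $\mathbb Z/p^r\mathbb Z$, $r\ge3$, for All but at Most $p$ Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the polarization levels of general discrete memoryless channels under the transform $(u_1,u_2)\mapsto(u_1+\gamma u_2,u_2)$ over $\mathbb Z/p^r\mathbb Z$. Call the unit $\gamma$ *exceptional* if $\gamma^{p-1}=1$ for odd $p$, or $\gamma=\pm1$ for $p=2$. For $r\ge3$ and non-exceptional $\gamma$, we prove that a channel polarizes to noiseless and useless channels alone if and only if it is a $p^r$-ary erasure channel. If $\gamma$ is non-exceptional already modulo $p^3$, then a channel with positive transition probabilities and distinct rows never misses two consecutive levels. For $p\ge5$ and $\gamma=1+p$, almost every channel has all $r+1$ levels. The proofs find Gaussian channels among the limits of the synthetic channels.

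## I. Introduction

Polar codes, due to Arıkan [1], convert many copies of a discrete memoryless channel (DMC) into synthetic channels that are easy to code for. On a non-binary alphabet, the synthetic channels may approach only the noiseless and the useless channel, which is called *strong polarization* [2], [3]. They may also approach partially noiseless channels, which is called *multilevel polarization* [4]–[6]. Which levels occur for a given DMC, and in what proportions, are open problems posed in [8]–[10].

The known answers rely on special structure. Sakai and Iwata [7] and Sakai, Iwata, and Fujisaki [8], [9] computed the proportions for a class of generalized erasure channels over $\mathbb Z/q\mathbb Z$, under the operation $a+\gamma b$ with any unit $\gamma$. Nasser [10] showed that only characteristic subgroups occur for channels invariant under all automorphisms. This gives no restriction on a cyclic group. He also showed that $q$-ary erasure channels polarize strongly, and remarked that characterizing the channels with prescribed levels seems very difficult. Over a field $\mathbb F_q$, Mori and Tanaka [3] proved that *every* DMC polarizes strongly once $\gamma$ generates the field.

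In this paper we treat general DMCs over the ring $\mathbb Z/q\mathbb Z$, $q=p^r$, where the outcome is opposite to that over fields. A unit $\gamma$ is called *exceptional modulo $p^\ell$* if
$$\gamma^{p-1}\equiv1 \pmod{p^\ell}\quad(p\text{ odd}),\qquad \gamma\equiv\pm1\pmod{2^\ell}\quad(p=2).$$
Only $\max\{p-1,2\}$ units are exceptional modulo $q$. We prove the following.

1. If $r\ge3$ and $\gamma$ is not exceptional modulo $q$, then the $q$-ary erasure channels are the only DMCs that polarize strongly (Theorem 1).
2. If $r\ge 3$ and $\gamma$ is not exceptional modulo $p^3$, then a DMC with positive transition probabilities and distinct rows has at least one of any two consecutive levels (Theorem 2).
3. If $p\ge5$ and $\gamma$ belongs to an explicit set containing $1+p$, then almost every DMC has all $r+1$ levels (Theorem 3).

Arıkan's own choice $\gamma=1$ is exceptional. For it, the conclusion of Theorem 1 is obtained only for channels invariant under multiplication by $1+q/p$. For $q=2^r\ge8$, we also show that the conclusion can fail at $\gamma=1$ only if it fails for phase-shift keying in Gaussian noise (Corollary 2).

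## II. Preliminaries

### A. Basic Notations of DMCs and Polar Transforms

Let $q=p^r$ with $p$ prime, let $G=\mathbb Z/q\mathbb Z$, and let $\zeta=e^{2\pi i/q}$. We write $\operatorname{ord}x$ for the additive order of $x\in G$, so the units are the elements of order $q$. For a function $h$ on $G$, put $\hat h(k)=\sum_xh(x)\zeta^{kx}$. For $A\subset G$, put $\hat A(k)=\sum_{x\in A}\zeta^{kx}$.

A DMC $W:G\to\mathcal Y$ has a finite output alphabet, and its input $X$ is always uniform. Fix a unit $\gamma$, and let $\kappa$ be its multiplicative order. The polar transforms are
$$W^+(y_1,y_2,u_1\mid u_2)=\tfrac1qW(y_1\mid u_1+\gamma u_2)W(y_2\mid u_2),$$
$$W^-(y_1,y_2\mid u_1)=\sum_{u_2}W^+(y_1,y_2,u_1\mid u_2).$$
Their iterates are denoted by $W^{\boldsymbol s}$, $\boldsymbol s\in\{-,+\}^*$. A run of $n$ equal signs is written $-^n$ or $+^n$.

### B. Strong and Multilevel Polarization

Let $I_j(W)=I(X\bmod p^j;Y)$ and $I=I_r$, with logarithms to base $p$. Along a uniformly random sign sequence, $I(W^{\boldsymbol s})$ is a martingale by the chain rule. Each $I_j(W^{\boldsymbol s})$ is a submartingale, because $W^+$ reveals all of $u_1$ and not only $u_1\bmod p^j$.

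Nasser and Telatar [6, Theorem 2] proved the following. For every $\epsilon>0$, all but a vanishing proportion of the channels $W^{\boldsymbol s}$ admit a *stable partition* $\mathcal H$ of the input such that both $I(W^{\boldsymbol s})$ and the information about the block of $\mathcal H$ are within $\epsilon$ of $\log|\mathcal H|$.

For our operation, any blocks $A,B$ of a stable partition satisfy $|A-\gamma B|=|A|=|B|$. Thus $A$ is invariant under translation by $\gamma(B-B)$, and the blocks are the cosets of some $p^jG$. Hence there is a random $J\in\{0,\dots,r\}$ such that $I_j(W^{\boldsymbol s})\to\min\{j,J\}$ almost surely for all $j$.

The *asymptotic distribution* is $\mu_j(W)=\mathbb P(J=j)$. We call $j$ a *level* of $W$ if $\mu_j(W)>0$, and we call $W$ *strongly polarizing* if it has no level other than $0$ and $r$.

A *$q$-ary erasure channel* is a channel whose posterior is almost surely either a point mass or uniform. Below, "erasure channel" always has this meaning. These channels are closed under the polar transforms and are strongly polarizing.

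### C. Posterior Laws and Channel Parameters

To take limits, we describe a channel by the law of its posterior $\nu=\mathbb P(X=\cdot\mid Y)$, as in [12]. Translating $\nu$ by an independent uniform element of $G$ changes no $I_j(W^{\boldsymbol s})$. Henceforth a *channel* $V$ is a translation-invariant law of a random probability vector $\nu$ on $G$. Channels form a compact metrizable space under weak convergence. We denote by $H_j$ the channel that outputs $X\bmod p^j$.

A channel can also be given by a *likelihood*, that is, a translation-invariant random vector $L\ge0$ with $\mathbb EL(x)=1$. Then $\nu=L/\sum_xL(x)$ under the measure with density $q^{-1}\sum_xL(x)$. Unless stated otherwise, $L=q\nu$.

The product $V\otimes V'$ has likelihood $LL'$ with independent factors. For a unit $u$, the channel $uV$ has likelihood $L(ux)$. We call $V$ *invariant* if $(-1)V=\gamma V=V$.

The channel $V^-$ has likelihood $u\mapsto q^{-1}\sum_xL_1(u+\gamma x)L_2(x)$, and $V^+=\gamma V\otimes V$. Both transforms are continuous and commute with $V\mapsto uV$. By induction,
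$$V^{+^n}=\bigotimes_{i=0}^n(\gamma^iV)^{\otimes\binom ni}.\tag{1}$$

For a probability vector $t$ on $G$, the *Hellinger transform* is
$$T_t(V)=\mathbb E\prod_{x:\,t_x>0}L(x)^{t_x}.$$
It is continuous in $V$ and multiplicative under $\otimes$. The function $t\mapsto T_t(V)$ determines $V$ [13]. By compactness, convergence of all $T_t$ therefore implies convergence of channels.

We write $Z_d$ and $T_{d,e}$ for $T_t$ when $t$ is uniform on $\{0,d\}$ and on $\{0,d,e\}$, respectively. Thus $Z_d$ is the Bhattacharyya parameter of [2], [4]. We also use
$$F_k=\mathbb E|\hat\nu(k)|^2,\qquad P_d=\mathbb E\sum_x\nu(x)\nu(x+d),\qquad R_d=\mathbb E\sum_x\frac{\nu(x)\nu(x+d)}{\nu(x)+\nu(x+d)},$$
with $0/0=0$. They satisfy
$$F_k=\sum_dP_d\zeta^{kd},\qquad 1-F_k=\sum_{d\neq0}P_d(1-\operatorname{Re}\zeta^{kd}).\tag{2}$$

Fourier coefficients of posteriors were used for polarization in [11]. Under the minus transform they multiply: $\hat\nu^-(k)=\hat\nu_1(k)\hat\nu_2(-\gamma k)$. For a moment $M_k=\mathbb E|\hat\nu(k)|^\alpha$, let $\bar M_k$ be the geometric mean of $M_k,M_{\gamma k},\dots,M_{\gamma^{\kappa-1}k}$. The binomial distribution becomes uniform modulo $\kappa$, so
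$$M_k(V^{-^m})=\prod_iM_{\gamma^ik}(V)^{\binom mi}=\big(\bar M_k(V)+o(1)\big)^{2^m}.\tag{3}$$
In addition, $\bar M_k(V^{-^m})=\bar M_k(V)^{2^m}$ exactly.

Let $\Omega_c$ be the event that $\nu$ is supported on a coset of $p^cG$. If $\operatorname{ord}k=p^c$, then $\Omega_c=\{|\hat\nu(k)|=1\}$. Formula (3) also holds for $\mathbb E[|\hat\nu(k)|^2;\Omega_c]$, and for $\mathbb E[|\hat\nu(k)|^2|\hat\nu(k')|]$ with $\gamma$ acting on the pair $(k,k')$.

Finally, put $\varphi_t(L)=\sum_xt_xL(x)-\prod_xL(x)^{t_x}\ge0$, so that $1-T_t=\mathbb E\varphi_t(L)$. Let $\operatorname{Var}_t(L)$ be the variance of $L(x)$ when $x$ has law $t$. Since $L(x)=\sum_k\hat\nu(k)\zeta^{-kx}$, Taylor's theorem gives, uniformly in $\nu$,
$$\varphi_t(L)=\tfrac12\operatorname{Var}_t(L)+O\Big(\sum_{k\ne0}|\hat\nu(k)|^3\Big).\tag{4}$$
For every translation-invariant event $\Omega$, averaging over translations gives
$$\mathbb E[\operatorname{Var}_t(L);\Omega]=\sum_{k\neq0}\mathbb E[|\hat\nu(k)|^2;\Omega]\,(1-|\hat t(k)|^2).\tag{5}$$

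### D. Gaussian Channels

Let $w=(w_k)_{k\ne0}$ be nonnegative weights with $w_{-k}=w_k$, and put $C(d)=\sum_kw_k\zeta^{kd}$. Let $g$ be a centered Gaussian vector with covariance $C(x-y)$. The *Gaussian channel* $\Gamma_w$ has likelihood $\exp(g(x)-C(0)/2)$. It describes a signal set with Gram matrix $C(x-y)$ in white Gaussian noise. We have
$$T_t(\Gamma_w)=e^{-Q_w(t)},\qquad Q_w(t)=\tfrac12\sum_kw_k(1-|\hat t(k)|^2).\tag{6}$$
With $\Delta(d)=C(0)-C(d)$, this gives
$$Z_d=e^{-\Delta(d)/4},\qquad T_{d,e}=e^{-(\Delta(d)+\Delta(e)+\Delta(d-e))/9}.\tag{7}$$
We write $\Gamma_{\lambda,A}$ when $w$ equals $\lambda$ on $A$ and vanishes elsewhere.

A channel is *regular* if all $F_k$ are positive and $\min_x\nu(x)$ has finite negative moments of all orders. Both transforms preserve regularity. Indeed, $\min\nu^-\ge\min\nu_1$ and $\min\nu^+\ge\min\nu_1\min\nu_2$, while $F_k(V^-)=F_kF_{\gamma k}$ and $F_k(V^+)\ge F_k(V)$.

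If $w_k>0$ for some unit $k$, then $\Gamma_w$ is regular. In that case the support of $g$ contains all multiples of $\operatorname{Re}\zeta^{kx}$, so the posterior comes arbitrarily close to a point mass.

## III. Main Results

The proof of the main theorem starts from a strongly polarizing channel that is not an erasure channel. We show that its synthetic channels accumulate at strongly polarizing Gaussian channels. An algebraic argument then leaves only $r$ possible signal sets, and a low signal-to-noise expansion excludes each of them.

### A. Levels and Limit Channels

Let $\mathcal C(V)$ be the closure of $\{V^{\boldsymbol s}:\boldsymbol s\in\{-,+\}^*\}$. By continuity, $V'\in\mathcal C(V)$ implies $\mathcal C(V')\subset\mathcal C(V)$.

**Lemma 1.**

(a) A DMC $W$ has level $j$ if and only if $H_j\in\mathcal C(W)$.

(b) For any channel $V$, we have $V^{+^n}\to H_j$, where $p^jG$ is the group of translations that fix $\nu$ almost surely. We also have $V^{-^n}\to H_i$, where $i$ is the largest index with $\mathbb P(\Omega_i)=1$.

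*Proof of Lemma 1:* (a) If $\mu_j>0$, then some limit of synthetic channels has $I=I_j=j$, and this limit is $H_j$. Conversely, $(j-I_j)+(I-I_j)$ is a nonnegative supermartingale with limit $|J-j|$. If $W^{\boldsymbol s}$ is close to $H_j$, then $\mathbb E[\,|J-j|\mid\boldsymbol s]<1$, and so $\mu_j>0$.

(b) We have $T_t(\gamma^lV)=1$ if $t$ is supported on a coset of $p^jG$, and $T_t(\gamma^lV)<1$ otherwise. The first limit follows from (1). By (3), $F_k(V^{-^n})$ tends to $1$ if $\operatorname{ord}k\le p^i$ and to $0$ otherwise. These values characterize $H_i$. ∎

For an arbitrary channel $V$, we now take $H_j\in\mathcal C(V)$ as the definition of a level. Strong polarization then passes from $V$ to every member of $\mathcal C(V)$. By Lemma 1(b), a strongly polarizing $V$ satisfies
$$V\ne H_0\ \Rightarrow\ F_k>0\text{ for some unit }k,\qquad V\neq H_r\ \Rightarrow\ F_k<1\text{ for all }k\ne0.\tag{8}$$

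The next lemma compares the channel parameters.

**Lemma 2.** Let $d\ne0$.

(a) $R_d-\sum_{e\ne0,d}T_{d,e}\le P_d\le R_d\le Z_d$.

(b) If $kd\ne0$, then $1-F_k\ge c_qR_d$, where $c_q>0$ depends only on $q$.

(c) If $(-1)V=V$, then $R_d(V^{\otimes N})=Z_d(V)^Ne^{-o(N)}$.

*Proof of Lemma 2:* (a) Write $\nu_e=\nu(x+e)$. The upper bounds are immediate. The lower bound follows from
$$\frac{\nu_0\nu_d}{\nu_0+\nu_d}-\nu_0\nu_d\le\sum_{e\ne0,d}\min\{\nu_0,\nu_d\}\,\nu_e\le\sum_{e\ne0,d}(\nu_0\nu_d\nu_e)^{1/3}.$$

(b) Choose $x^*$ with $\nu(x^*)\ge1/q$. For each $x$, at least one $x'\in\{x,x+d\}$ has $kx'\ne kx^*$. Hence $1-|\hat\nu(k)|^2$ is at least a constant times $\min\{\nu(x),\nu(x+d)\}$. Now average over $x$.

(c) We may assume $Z_d>0$. Let $\mathbb E'$ be expectation with density $\sqrt{L(0)L(d)}/Z_d$, and let $\ell=\ln(L(d)/L(0))$. Then
$$R_d=Z_d\,\mathbb E'\big[1/(2\cosh(\ell/2))\big].\tag{9}$$
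Under $\mathbb E'$, the variable $\ell$ is integrable. It is symmetric because of the symmetry $x\mapsto d-x$. For $V^{\otimes N}$ it becomes a sum of $N$ independent copies, which is $o(N)$ in probability. ∎

Consequently, any strict inequality between Bhattacharyya parameters in the right direction can be amplified into a level.

**Lemma 3.** Let $V$ be invariant and $0<j<r$. Suppose that some $d$ of order $p^{r-j}$ satisfies $Z_d>Z_{d'}$ for every $d'$ of larger order. Then $j$ is a level of $V$.

*Proof of Lemma 3:* Choose $z$ with $\max_{d'}Z_{d'}<z<Z_d$. Let $V_m=V^{+^m}=V^{\otimes2^m}$, and choose $n$ with $2^nz^{2^m}\in[1,2)$.

If $\operatorname{ord}k\le p^j$, then only elements of order larger than $p^{r-j}$ contribute to $1-F_k$ in (2). Lemma 2(a) gives $2^n(1-F_k(V_m))\to0$. If $\operatorname{ord}k>p^j$, then $kd\ne0$, and Lemma 2(b),(c) give $2^n(1-F_k(V_m))\to\infty$.

Since $F_k(V_m^{-^n})=F_k(V_m)^{2^n}$, we obtain $V_m^{-^n}\to H_j$. ∎

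### B. Gaussian Limits

Put
$$f(V)=\max_{k\ne0}\bar F_k,\qquad A(V)=\{k\ne0:\bar F_k=f(V)\},\qquad\delta(V)=\mathbb P(\Omega_r).$$
Always $F_k\ge\delta$, and erasure channels have $f=\delta$. The following lemma is a converse.

**Lemma 4.** If $W$ is not an erasure channel, then $f(W^{\boldsymbol s})>\delta(W^{\boldsymbol s})$ for some $\boldsymbol s$.

*Proof of Lemma 4:* Suppose that $f=\delta$ for every $V=W^{\boldsymbol s}$. If $\delta(V)>0$, then $F_k=\delta$ for all $k\neq0$, and $V$ is an erasure channel. So every non-erasure $V=W^{\boldsymbol s}$ has $f=\delta=0$.

We first show that such a $V$ almost surely has no posterior of full support. Suppose that $\nu_2$ has full support and that $\nu_1$ is neither uniform nor a point mass. The products $\nu_1(\gamma x)\nu_2(x+u)$, $u\in G$, sum to $\nu_1(\gamma x)$. None of them is supported on one point, and not all are constant. So if full support had positive probability, then by induction no $V^{+^n}$ would be an erasure channel. This would force $f(V^{+^n})=0$ for all $n$, whereas Lemma 1(b) gives $f(V^{+^n})\to1$.

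It follows that $V^+$ can be an erasure channel only if it equals $H_r$. As $\delta(V)=0$, the channel $V^-$ can be an erasure channel only if it equals $H_0$. Moreover, $f(V)=0$ and (3) give $V^{-^\kappa}=H_0$. Hence the proportion of non-erasure channels among the $W^{\boldsymbol s}$ of length $n$ tends to zero, and all the others equal $H_0$ or $H_r$. By conservation of $I$, the proportion equal to $H_r$ tends to $I(W)/r$.

Let $D$ be a largest set that is the support of the posterior of $W$ with positive probability. Let $W'$ be the channel whose posterior is uniform on a random translate of $D$. By induction, every support that occurs in $(W')^{\boldsymbol s}$ also occurs in $W^{\boldsymbol s}$. So $W^{\boldsymbol s}=H_r$ implies $(W')^{\boldsymbol s}=H_r$, and therefore $r-\log|D|=I(W')\ge I(W)$.

Thus the posterior of $W$ has mean entropy at least $\log|D|$, so it is almost surely uniform on its support. Since $D\ne G$, we have $\hat D(k)\ne0$ for some $k\ne0$. The Galois conjugates $\hat D(\gamma^ik)$ are nonzero too. Hence $f(W)>0$, a contradiction. ∎

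Call a frequency $k\ne0$ *hard* if $|\hat\nu(\gamma^ik)|\in\{0,1\}$ almost surely for all $i$. A regular channel has no hard frequency. The next lemma is an instance of the central limit theorem for statistical experiments [14].

**Lemma 5.** Let $V$ be strongly polarizing.

(a) If $f(V)>\delta(V)$, then $\mathcal C(V)$ contains an invariant channel with no hard frequency.

(b) If $V$ is invariant and $A(V)$ contains no hard frequency, then there is $\lambda_0>0$ such that $\Gamma_{\lambda,A(V)}\in\mathcal C(V)$ for all $\lambda\in\lambda_02^{\mathbb Z}$.

*Proof of Lemma 5:* The hypothesis of (b) implies that of (a). So in both cases $\delta<f<1$, by (8). Write $A=A(V)$.

If $k\in A$ is hard and has order $p^c$, then $f=\mathbb P(\Omega_c)$. Every nonzero $k'$ of order at most $p^c$ then has $F_{k'}\ge f$, so it lies in $A$ and is hard. Therefore
$$\text{the hard elements of }A\text{ are the nonzero }k\text{ with }\operatorname{ord}k\le p^c,\tag{10}$$
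for some $c\geq 0$. We have $c<r$ because $f>\delta$.

Let $V_m=V^{-^m}$. For this channel, let $\Omega=\Omega_c$ if $c\ge1$, in which case $\mathbb P(\Omega)=f^{2^m}$. Let $\Omega=\emptyset$ if $c=0$. We use three facts.

- Outside $\Omega$, the coefficients $\hat\nu(k)$ with $1<\operatorname{ord}k\le p^c$ vanish.
- If $\operatorname{ord}k>p^c$, then $k\notin A$ or $k$ is not hard. So (3) gives $\mathbb E|\hat\nu(k)|^3=o(f^{2^m})$. For nonzero $k\notin A$ it also gives $F_k(V_m)=o(f^{2^m})$.
- If $\operatorname{ord}k>p^c$, then $\mathbb E[|\hat\nu(k)|^2;\Omega]=o(f^{2^m})$. Otherwise, by (3), the channel $V$ would have $|\hat\nu(k)|=1$ on $\Omega_c$, making $k$ a hard element of $A$.

By the last fact, $V_m$ conditioned on $\Omega$ tends to $H_c$ when $c\ge1$. Applying (4) and (5) outside $\Omega$, we get
$$1-T_t(V_m)=Q_{w^{(m)}}(t)+\mathbb P(\Omega)\big(1-T_t(H_c)\big)+o(f^{2^m}).$$
Here $w_k^{(m)}=F_k(V_m)$ for the non-hard $k\in A$, and $w^{(m)}_k=0$ otherwise.

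The sum $\sigma_m=\sum_{k\in A}F_k(V_m)$ tends to zero and is at least $f^{2^m}$. Choose $n$ with $2^n\sigma_m\in[1,2)$. Pass to a subsequence along which $2^n\mathbb P(\Omega)\to\theta$ and the arithmetic means of $2^nw^{(m)}$ over $\gamma$-orbits converge to $w$. By (1),
$$T_t(V_m^{+^n})\to\exp\big(-Q_w(t)-\theta(1-T_t(H_c))\big).$$
This is the transform of $\Gamma_w\otimes E$, where $E$ acts as $H_c$ with probability $1-e^{-\theta}$ and as $H_0$ otherwise.

The limit is invariant. It differs from $H_0$, since $w$ and $\theta$ are not both zero. As $c<r$, (8) shows that $w_k>0$ for some unit $k$, so $\Gamma_w$ is regular. With probability at least $e^{-\theta}$ the limit acts as $\Gamma_w$, so it has no hard frequency. This proves (a).

In case (b), we have $\theta=0$ and $w$ is constant on $A$. Replacing $n$ by $n+i$ multiplies $w$ by $2^i$. ∎

### C. Classification of the Gaussian Limits

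In Lemmas 6 and 9, $W$ is a strongly polarizing channel that is not an erasure channel. Call a nonempty set $A=-A=\gamma A\subset G\setminus\{0\}$ *admissible* if there is $\lambda_0>0$ with $\Gamma_{\lambda,A}\in\mathcal C(W)$ for all $\lambda\in\lambda_02^{\mathbb Z}$. Admissible sets exist by Lemmas 4 and 5. Each contains a unit by (8).

For a nonempty symmetric set $A$, let $A^*$ be the set of maximizers of $\hat A$ on $G\setminus\{0\}$, and put $\eta(A)=\max_{d\ne0}\hat A(d)/|A|$.

**Lemma 6.** There is an admissible set $A$ such that $B=A^*$ contains a unit and $A\subset B^*$.

*Proof of Lemma 6:* Choose an admissible $A$ with $\eta(A)$ maximal. By (7), $B=A^*$ is the set of nonzero $d$ with the largest $Z_d(\Gamma_{\lambda,A})$. If $B$ contained no unit, Lemma 3 applied to an element of $B$ of largest order would give an intermediate level.

Let $\lambda\to\infty$, and let $\Delta$ be the common value of $\Delta(d)$ on $B$. It is the minimum of $\Delta(d)$ over $d\ne0$, and it is a positive multiple of $\lambda$. For a Gaussian channel, the variable $\ell$ in (9) is centered normal with variance $2\Delta(d)$. So $R_d$ takes the same value $\rho=e^{-\Delta/4-o(\Delta)}$ at every $d\in B$.

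By (7), $T_{d,e}\le e^{-\Delta/3}$ for all distinct nonzero $d,e$, and $Z_d=o(\rho)$ for nonzero $d\notin B$. Lemma 2(a) and (2) therefore give
$$1-F_k(\Gamma_{\lambda,A})=\rho\,\big(|B|-\hat B(k)+o(1)\big).$$
Hence $A'=A(\Gamma_{\lambda,A})$ lies in $B^*$ for large $\lambda$. It is admissible by Lemma 5(b). Now
$$\eta(A')\ge\frac{1}{|A'||B|}\sum_{k\in A',\,d\in B}\zeta^{kd}=\eta(B)\ge\frac1{|A||B|}\sum_{k\in A,\,d\in B}\zeta^{kd}=\eta(A).$$
Maximality forces equality throughout. Equality in the second inequality means $A\subset B^*$. ∎

The next lemma is purely algebraic. Its first step is the multiplier argument familiar from Schur rings [15].

**Lemma 7.** Let $r\ge2$, and let $A,B\subset G\setminus\{0\}$ be symmetric sets that both contain a unit. Suppose that $B=A^*$, $A\subset B^*$, and $(1+q/p)B=B$. Then for some $0\le a<r$,
$$A=A_a:=\{k:\operatorname{ord}k>p^a\}.$$

*Proof of Lemma 7:* For a unit $u$, let $\sigma_u$ be the automorphism $\zeta\mapsto\zeta^u$ of $\mathbb Q(\zeta)$. It sends $\hat A(d)$ to $\hat A(ud)$. Since $B$ is a level set of $\hat A$ on $G\setminus\{0\}$,
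$$uB\cap B\ne\emptyset\ \Rightarrow\ uB=B.\tag{11}$$
Let $S$ be the group of units that preserve $B$. By (11), the set $B_j$ of elements of $B$ of order $p^j$ is either empty or a single orbit $Sd_j$.

Put $U_j=1+p^jG$, and let $c\ge1$ be least with $U_c\subset S$. By hypothesis $c<r$. As $U_j$ fixes the elements of order $p^j$, (11) shows that $B_j$ is empty for $j<c$.

Let $\tau(x)=|S|^{-1}\sum_{u\in S}\zeta^{ux}$. Averaging over $U_c$ shows that $\tau(x)=0$ whenever $\operatorname{ord}x>p^c$. Also,
$$\hat B(k)=\sum_{j\ge c}|B_j|\,\tau(kd_j).$$

Let $\beta$ be the maximum of $\hat B$ on $G\setminus\{0\}$, so $\hat B=\beta$ on $A$. Summing $\zeta^{kd}$ over $A\times B$ shows that the maximum of $\hat A$ on $G\setminus\{0\}$ is $\beta|A|/|B|$. We claim that $\beta\le0$.

Suppose that $\beta>0$. Evaluating $\hat B$ at a unit of $A$ shows that $B_c\ne\emptyset$ and
$$\beta=|B_c|\,\tau(x)\quad\text{for some }x\text{ of order }p^c.$$
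Note that $|B_r|=p^{r-c}|B_c|$. If $c=1$, then $k=xd_r^{-1}$ annihilates every non-unit. So $\hat B(k)=p^{r-1}\beta+|B\setminus B_r|>\beta$, which is impossible.

Let $c\ge2$. Since $\sum_{d\in B_r}\hat A(d)>0$, some $k\in A$ has $\tau(kd_r)\ne0$, and hence $\operatorname{ord}k\le p^c$. For this $k$,
$$\beta=|B_r|\,\tau(kd_r)+(\text{a sum of roots of unity of order at most }p^{c-1}).$$
Apply the operator $\mathrm{id}-|U_{c-1}|^{-1}\sum_{u\in U_{c-1}}\sigma_u$. It fixes the roots of unity of order $p^c$ and annihilates those of smaller $p$-power order. The left side remains $\beta$. The right side becomes $0$ if $\operatorname{ord}k<p^c$, and $p^{r-c}$ times a Galois conjugate of $\beta$ otherwise. Taking norms gives $\beta=0$ in both cases. This proves the claim.

Thus $\hat A(d)\le0$ for all $d\ne0$. As $0\notin A$, Fourier inversion gives
$$q\,1_A(k)=\sum_{d\ne0}\big(-\hat A(d)\big)\big(1-\operatorname{Re}\zeta^{kd}\big).\tag{12}$$
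All terms are nonnegative. So the complement of $A$ is the annihilator of $\{d\ne0:\hat A(d)<0\}$, which is a subgroup. ∎

### D. Characterization of Strong Polarization

Lemma 3 does not apply to $\Gamma_{\lambda,A_a}$ itself, because the units are among the maximizers of $Z_d$. However, this channel has exact ties between elements of different orders, and one minus transform breaks them.

**Lemma 8.** Let $A=-A=\gamma A$, let $V_\lambda=(\Gamma_{\lambda,A})^-$, and let $\lambda\to0$. Below, $\alpha$ denotes a positive constant independent of $\lambda$.

(a) If $A=A_a$ with $a\le r-2$, and $d,d'$ have orders $p,p^2$, then
$$Z_d(V_\lambda)-Z_{d'}(V_\lambda)=(\alpha+o(1))\lambda^{2p}.$$

(b) If $A$ is a set of units with $A+pG=A$, and $\operatorname{ord}d'>\operatorname{ord}d=ph$, then
$$Z_d(V_\lambda)-Z_{d'}(V_\lambda)=\big(\alpha\hat A(hd)+o(1)\big)\lambda^{2h}.$$

*Proof of Lemma 8:* Let $L_1,L_2$ be independent Gaussian likelihoods with $C=\lambda\hat A$. By invariance, $V_\lambda$ has likelihood
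$$1+\xi_u=q^{-1}\sum_xL_1(x+u)L_2(x),$$
and $Z_d=\mathbb E\sqrt{(1+\xi_0)(1+\xi_d)}$.

We have $\mathbb E|\xi_u|^n=O(\lambda^{n/2})$. The Taylor polynomial of $\sqrt{1+\xi}$ of degree $N$ has error $O(|\xi|^{N+1})$ on all of $\xi\ge-1$. So, to any prescribed order in $\lambda$, the parameter $Z_d$ equals a finite sum
$$\sum_{n_0,n_1}\binom{1/2}{n_0}\binom{1/2}{n_1}\mathbb E[\xi_0^{n_0}\xi_d^{n_1}].\tag{13}$$

We expand each moment in graphs. Take $n_0$ vertices with label $\epsilon_i=0$ and $n_1$ vertices with label $\epsilon_i=1$. Give them independent uniform positions $x_i\in G$, and put $Y_i=L_1(x_i+\epsilon_id)L_2(x_i)$. The moment is the mean of $\prod_i(Y_i-1)$. For fixed positions and any set $\mathcal I$ of vertices,
$$\mathbb E\prod_{i\in\mathcal I}Y_i=\prod_{i<j\text{ in }\mathcal I}\exp\big(C(x_i-x_j+(\epsilon_i-\epsilon_j)d)+C(x_i-x_j)\big).$$

Expand the exponentials and use inclusion–exclusion. The moment becomes a sum over loopless multigraphs with red and blue edges and no isolated vertex. A red edge $ij$ carries the factor $C(x_i-x_j+(\epsilon_i-\epsilon_j)d)$, and a blue edge carries $C(x_i-x_j)$. The product is divided by the factorials of the edge multiplicities and averaged over the positions. A graph with $m$ edges contributes a multiple of $\lambda^m$.

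Define the *winding* $\omega$ of an oriented cycle as the sum of $\epsilon_i-\epsilon_j$ over its red edges $i\to j$. The same sum over its blue edges is $-\omega$, so the cycle has at least $2|\omega|$ edges. Equality requires both the colors and the labels to alternate.

Consequently, if a graph has at most $2h$ edges and contains a cycle with $|\omega|\ge h$, then it is an alternating cycle of length $2h$. It then has $n_0=n_1=h$, so its coefficient in (13) is $\binom{1/2}h^2>0$.

(b) Here $C$ is supported on $p^{r-1}G$. The arguments of $C$ around a cycle add up to $\omega d$. So a graph contributes to $Z_d$ only if all its windings are multiples of $h$, and to $Z_{d'}$ only if all are multiples of $ph$.

If all windings vanish, then shifting each $x_i$ by a suitable multiple of $d$ removes $d$ from the contribution. These graphs cancel in $Z_d-Z_{d'}$. Up to order $\lambda^{2h}$, only the alternating cycles of length $2h$ in $Z_d$ remain. Each has average $\sum_{k\in A}\lambda^{2h}\zeta^{khd}=\lambda^{2h}\hat A(hd)$.

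(a) Here $C=\lambda(q1_{\{0\}}-p^a1_K)$, where $K=p^aG$ contains $d$ and $d'$. Split each edge accordingly into a *tight* and a *loose* version. A tight edge imposes a linear equation on the positions. A loose edge imposes $x_i\equiv x_j\pmod K$, which does not involve $d$.

If $\omega d=0$ for every cycle of tight edges, then the same shift shows that the number of solutions equals that for $d=0$. Otherwise there is no solution. So the contributions for $d$ and $d'$ differ only when some tight cycle has as its winding a nonzero multiple of $p$. Up to order $\lambda^{2p}$, this leaves the alternating tight cycles of length $2p$. They contribute a positive amount for $d$ and nothing for $d'$. ∎

**Lemma 9.** If $r\ge3$, then no set $A_a$ is admissible.

*Proof of Lemma 9:* Suppose that $A_a$ is admissible. Fix a small $\lambda$ with $V=(\Gamma_{\lambda,A_a})^-\in\mathcal C(W)$, and let $V_m=V^{+^m}=V^{\otimes2^m}$. These channels are regular and are preserved by all units. So $P_d$, $Z_d$, and $F_k$ depend only on the order of the index.

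*Case $a\le r-2$.* Let $d$ and $d'$ have orders $p$ and $p^2$. Lemma 8(a) gives $Z_d(V)>Z_{d'}(V)$.

The channel $\Gamma_{\lambda,A_a}$ has $F_k=\lambda1_{A_a}(k)+o(\lambda)$ and $\mathbb E|\hat\nu(k)|^3=O(\lambda^{3/2})$ for $k\ne0$. The minus transform squares these moments. By (4) and (5),
$$1-T_t(V)=\lambda^2Q_{1_{A_a}}(t)+o(\lambda^2).$$
For the weights $1_{A_a}$, we have $\Delta(d)=q$ and $\Delta(e)\ge q-p^a\ge3q/4$ for all $e\ne0$. By (7), $Q_{1_{A_a}}$ equals $q/4$ on the pair $\{0,d\}$ and is at least $5q/18$ on every triple containing that pair. Hence $T_{d,e}(V)<Z_d(V)$ for all $e\ne0,d$ when $\lambda$ is small.

Lemma 2(a),(c) now give $P_d(V_m)>P_{d'}(V_m)$ for large $m$. Summing (2) over the elements of each order,
$$F_1=P_0-P_d,\qquad F_p=P_0+(p-1)P_d-pP_{d'}.$$
Thus $F_p(V_m)>F_1(V_m)$. By Lemma 5(b), $A(V_m)$ is then an admissible set with no unit, a contradiction.

*Case $a=r-1$.* Now $A_a$ is the set of units, and $\hat A_a$ is negative at the elements of order $p$. Lemma 8(b) gives $Z_d(V)<Z_1(V)$ for every non-unit $d\ne0$. By Lemma 2, $P_d(V_m)=o(1-F_1(V_m))$ for these $d$.

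Put $\varepsilon_m=(q-q/p)P_1(V_m)$, which tends to zero. Then (2) gives
$$\frac{1-F_k(V_m)}{\varepsilon_m}\to\begin{cases}1&\text{if }\operatorname{ord}k\ge p^2,\\ p/(p-1)&\text{if }\operatorname{ord}k=p.\end{cases}$$
Choose $n$ with $2^n\varepsilon_m\in[1,2)$, and let $V'$ be a subsequential limit of $V_m^{-^n}$. For some $\theta\in[1,2]$, it has $F_k=e^{-\theta}$ when $\operatorname{ord}k\ge p^2$, and $F_k=e^{-\theta p/(p-1)}$ when $\operatorname{ord}k=p$.

So $V'$ is invariant and $A(V')=A_1$. This set has no element of order $p$, so by the argument for (10) it has no hard element. By Lemma 5(b), $A_1$ is admissible. Since $1\le r-2$, this contradicts the first case. ∎

We can now prove the main theorem. For a channel $W$, let $S(W)$ be the group generated by $-1$, $\gamma$, and the units $u$ with $uW=W$.

**Theorem 1.** *Let $q=p^r$ with $r\ge3$, and let $W$ be any channel with input $\mathbb Z/q\mathbb Z$. Suppose that $\gamma$ is not exceptional modulo $q$, or more generally that $1+q/p\in S(W)$. Then $W$ is strongly polarizing if and only if it is a $q$-ary erasure channel.*

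*Proof of Theorem 1:* Let $\gamma$ be non-exceptional. For odd $p$, the unit $\gamma^{p-1}$ is a nontrivial element of the cyclic $p$-group $1+pG$. For $p=2$, one of $\pm\gamma$ is a nontrivial element of the cyclic $2$-group $1+4G$. In both cases $1+q/p\in S(W)$.

Erasure channels are strongly polarizing. Conversely, suppose that $W$ is strongly polarizing and is not an erasure channel. Take $A$ and $B$ from Lemma 6. A unit that preserves $W$ preserves every member of $\mathcal C(W)$, and the weights of a Gaussian channel are determined by (7). So $S(W)$ preserves $A$, and hence $B$. Lemma 7 gives $A=A_a$, which contradicts Lemma 9. ∎

An ordinary polar code freezes every synthetic channel that is not almost noiseless. Its limiting rate is therefore at most $r\mu_r(W)$, while $I(W)=\sum_jj\mu_j(W)$. This gives the operational form of the theorem.

**Corollary 1.** *Under the hypotheses of Theorem 1, every DMC $W$ other than a $q$-ary erasure channel satisfies $r\mu_r(W)<I(W)$.*

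The hypothesis of Theorem 1 was used only to apply Lemma 7. Without it, we still obtain a reduction.

**Corollary 2.** *Let $q=2^r\ge8$ and $\gamma=\pm1$. Suppose that some channel other than an erasure channel is strongly polarizing. Then $q$-ary phase-shift keying in white Gaussian noise is strongly polarizing at every signal-to-noise ratio in some set $\lambda_02^{\mathbb Z}$, $\lambda_0>0$.*

*Proof of Corollary 2:* Take $A$ and $B$ from Lemma 6. By Lemmas 7 and 9, the unit $1+q/2$ does not preserve $B$. So the stabilizer of $B$ is $\{\pm1\}$. As $1+q/2$ fixes every non-unit, (11) gives $B=\{\pm d\}$ for a unit $d$. Then $A=\{\pm d^{-1}\}$, and $\Gamma_{\lambda,A}$ is phase-shift keying up to multiplication of the input by a unit. ∎

### E. Channels with Positive Transition Probabilities

To locate the levels, we pass to subquotients. Consider the channels whose posteriors are supported on cosets of $p^aG$ and are fixed by translations in $p^bG$. They are *copies* of channels on $p^aG/p^bG\cong\mathbb Z/p^{b-a}\mathbb Z$. This identification commutes with limits and with the polar transforms, and it takes $H_{a+i}$ to $H_i$.

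**Lemma 10.** Let $V$ be regular and $0\le j<r$. There are $a\le j<b$ and weights $w$, invariant under $-1$ and $\gamma$, with the following properties.

- $H_a\otimes\Gamma_{\lambda w}\in\mathcal C(V)$ for all $\lambda\in2^{\mathbb Z}$.
- The weights are supported on maximizers of $\bar F_k(V)$ over $\{k:\operatorname{ord}k>p^a\}$.
- The largest order in the support of $w$ is $p^b$.

*Proof of Lemma 10:* Let $V_m=V^{-^m}$ and $\Phi_i=\sum_{\operatorname{ord}k>p^i}F_k(V_m)$. These sums are positive and tend to zero. Pass to a subsequence along which $\Phi_i/\Phi_j$ converges in $[1,\infty]$ for each $i\le j$. Let $a$ be the least index with a finite limit.

Let $f$ be the maximum of $\bar F_k(V)$ over $\operatorname{ord}k>p^a$, so that $\Phi_a\ge f^{2^m}$. Choose $n$ with $2^n\Phi_j\in[1,2)$.

First let $t$ be supported on a coset of $p^aG$. Write $L=L'+L''$, where $L'$ collects the frequencies of order at most $p^a$. On that coset, $L'$ is constant and equals the average of $L$. Expanding around it gives
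$$\varphi_t(L)=\frac{\operatorname{Var}_t(L'')}{2L'}+O\Big(\frac{\|L''\|_\infty^3}{L'^2}\Big)=\tfrac12\operatorname{Var}_t(L'')+O\Big(\sum_{\operatorname{ord}k>p^a}\ \sum_{k'\ne0}\frac{|\hat\nu(k)|^2|\hat\nu(k')|}{(\min L)^2}\Big).$$

For $V$ we have $|\hat\nu(k')|<1$ almost surely. So by (3), each numerator has mean at most $f_1^{2^m}$ for some $f_1<f$ and all large $m$. The numerators are at most $1$, and the negative moments of $\min L$ are bounded uniformly in $m$. Hölder's inequality with an exponent close to $1$ shows that the error has mean $o(f^{2^m})$.

As in Lemma 5, along a further subsequence $T_t(V_m^{+^n})\to e^{-Q_w(t)}$. Here $w_k$ is the limit of the orbit means of $2^nF_k(V_m)$ if $\operatorname{ord}k>p^a$, and $w_k=0$ otherwise. By (3), only maximizers of $\bar F$ receive weight. The frequencies of order larger than $p^j$ receive total weight at least $1$, so $b>j$.

Now suppose that $t$ charges two points $x,x'$ with $x-x'\notin p^aG$. Then $a\ge1$. The arithmetic–geometric mean inequality gives
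$$\varphi_t(L)\ge\min\{t_x,t_{x'}\}\big(\sqrt{L(x)}-\sqrt{L(x')}\big)^2\ge\frac{\min\{t_x,t_{x'}\}}{4q}\big(L(x)-L(x')\big)^2.$$
Every $k$ of order $p^a$ has $kx\ne kx'$. So the mean of the right side is at least a constant times $\Phi_{a-1}-\Phi_a$, and the same holds for each $\gamma^iV_m$. Since $2^n(\Phi_{a-1}-\Phi_a)\to\infty$, we get $T_t(V_m^{+^n})\to0$.

The limit is therefore $H_a\otimes\Gamma_w$. Replacing $n$ by $n+i$ multiplies $w$ by $2^i$. ∎

The channel in Lemma 10 is a copy of a Gaussian channel on $\mathbb Z/p^{b-a}\mathbb Z$. The weights of that channel are the image of $\lambda w$ under $k\mapsto k/p^{r-b}\bmod p^{b-a}$. They charge a unit, so it is regular. By Lemma 1(b), both $a$ and $b$ are levels of $V$.

**Theorem 2.** *Let $3\le\ell\le r$, and suppose that $\gamma$ is not exceptional modulo $p^\ell$. Let $W$ be a DMC with positive transition probabilities such that $W(\cdot\mid x)\ne W(\cdot\mid x+q/p)$ for some $x$. Then $0$ and $r$ are levels of $W$, and successive levels differ by at most $\ell-1$. In particular, for $\ell=3$ the asymptotic distribution has at least $\lceil r/2\rceil+1$ positive masses.*

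*Proof of Theorem 2:* Lemma 1(b) gives the levels $0$ and $r$, and shows that $W^{+^n}$ is regular for large $n$.

Suppose that no level lies strictly between $j$ and $j+\ell$, where $0\le j\le r-\ell$. Consider the pairs $a\le j$, $b\ge j+\ell$ for which $\mathcal C(W)$ contains a copy of a regular channel $V$ on $p^aG/p^bG$. The pair $(0,r)$ qualifies. Choose one with $b-a$ minimal.

A regular channel is not an erasure channel, and $\gamma$ is not exceptional modulo $p^{b-a}$. By Theorem 1, $V$ has a level $c$ with $0<c<b-a$. Choose $V^{\boldsymbol s}$ so close to $H_c$ that $\bar F_k>1/2$ exactly when $\operatorname{ord}k\le p^c$.

Apply Lemma 10 to $V^{\boldsymbol s}$ with the index $j-a$, obtaining $a'\le j-a<b'$. If $a'<c$, then all the maximizers have order at most $p^c$, so $b'\le c$. Otherwise $a'\ge c>0$. In both cases $b'-a'<b-a$.

Finally, $a+b'$ is a level of $W$ larger than $j$, so it is at least $j+\ell$. Thus $(a+a',a+b')$ also qualifies, contradicting minimality. ∎

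Under a further condition on $\gamma$, a single-letter test determines all the levels.

**Theorem 3.** *Let $p\ge5$ and $r\ge2$. Suppose that $\gamma^{p-1}\not\equiv1\pmod{p^2}$, and that $-1$ and $\gamma$ do not generate all units modulo $p$. Let $W$ be a DMC with positive transition probabilities. Suppose that the numbers $\bar F_k(W)$, $k\ne0$, are positive and are different on different orbits of the group $\langle-1,\gamma\rangle$. Then $\mu_j(W)>0$ for every $0\le j\le r$. For each output alphabet of size at least two, Lebesgue-almost every DMC satisfies these conditions.*

*Proof of Theorem 3:* Apply Lemma 10 to $W$ with any $j<r$. The weights lie on one orbit of $\langle-1,\gamma\rangle$, a group that contains $1+pG$. We thus obtain, for arbitrarily small $\lambda$, a copy of $\Gamma_{\lambda,A}$ on $\mathbb Z/p^{b-a}\mathbb Z$. Here $A$ is a proper subset of the units and a union of residue classes modulo $p$.

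The complement of $A$ is not a subgroup. By (12), $\hat A$ is positive at some $x\ne0$, and this $x$ must have order $p$. For each $h=p^i$ with $0\le i\le b-a-2$, choose $d$ with $hd=x$. Then $\operatorname{ord}d=ph$.

By Lemma 8(b), the channel $(\Gamma_{\lambda,A})^-$ and the element $d$ satisfy the hypothesis of Lemma 3 for small $\lambda$. Hence all of $a,\dots,b$ are levels of $W$. These include $j$ and $j+1$, and $j$ was arbitrary.

For the last claim, note that each $\bar F_k^{\,\kappa}$ is a rational function of the transition probabilities. So it suffices to give one channel satisfying the conditions. Take $W(\pm\mid x)=(1\pm v(x))/2$, where $v$ is small and real with mean zero. Then $F_k=|\hat v(k)|^2/q^2$ for $k\ne0$, and these small values can be chosen freely subject to $F_{-k}=F_k$. Larger output alphabets are obtained by splitting a symbol. ∎

**Example 1.** The theorems give the following.

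- For $q=8$ and $\gamma=3$, every DMC that is not an erasure channel has $\mu_1+\mu_2>0$.
- For $q=2^{10}$ and $\gamma=3$, every DMC with positive transition probabilities and distinct rows has at least six levels.
- For $q=5^r$ with $r\ge2$ and $\gamma=6$, almost every DMC has all $r+1$ levels.

By contrast, the generalized erasure channels of [7], [8] realize every probability vector $(\mu_0,\dots,\mu_r)$, whatever the multiplier.

## IV. Conclusion

For $r\ge3$ and every non-exceptional multiplier, Theorem 1 identifies all strongly polarizing channels over $\mathbb Z/p^r\mathbb Z$ as the $q$-ary erasure channels. Under further conditions on the multiplier, Theorem 2 bounds the gaps between levels for channels with positive transition probabilities and distinct rows, and Theorem 3 determines the levels of almost every channel.

These results concern the support of the asymptotic distribution. They give no numerical lower bound on its masses, which may be too small to see in simulations. The characterization remains open for $q=p^2$, for moduli with several prime factors, and for exceptional multipliers on channels without the required symmetry. For $\gamma=1$ and $q=2^r\ge8$, Corollary 2 shows that phase-shift keying is the deciding case.
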